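# Sinkhorn Coresets Outperform Wasserstein Coresets on Smooth Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sinkhorn loss is used in coreset selection as a tractable substitute for the Wasserstein distance. We ask how much accuracy the substitution costs, and find that on smooth tasks it gains a power of the coreset size. Let the target be a regular, light-tailed density on $\mathbb R^d$, $d\ge3$, and measure error on functions with bounded derivatives of orders two to four. An exact Wasserstein coreset of $B$ equally weighted points has error at least of order $B^{-2/d}$. Every minimizer of the Sinkhorn loss with $\lambda=B^{2/(d+2)}$ has error at most $B^{-4/(d+2)}$, up to logarithms. For strongly log-concave targets with bounded Hessian, we determine the error up to logarithms for all large $B$ and $\lambda$, and show that this tuning is optimal. The main step shows that, at a stationary point, the error is governed by the loss minus an explicit offset.

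## 1 Introduction

A coreset replaces a distribution by a few points on which later computations are carried out. Let $\Delta_B$ be the set of measures $B^{-1}\sum_{j=1}^B\delta_{y_j}$ with $y_j\in\mathbb R^d$. The quality of $\nu\in\Delta_B$ as a summary of a target $\xi$, over a class of tasks $\mathcal F$, is
$$d_{\mathcal F}(\xi,\nu)=\sup_{\phi\in\mathcal F}\Big|\int\phi\,d\xi-\int\phi\,d\nu\Big|.$$
We use the smooth class
$$\mathcal F=\{\phi\in C^4(\mathbb R^d):\ \|\nabla^k\phi(x)\|_{\rm op}\le1\text{ for all }x\text{ and }k=2,3,4\}.$$

Yin, Qiu & Wang (2025) take as their goal the *Wasserstein coreset*, which minimizes $W_2(\xi,\cdot)$ over $\Delta_B$. For computational reasons, their method WCSL minimizes instead the sharp Sinkhorn loss $S_\lambda$, the transport cost of the entropic plan (Cuturi, 2013; Luise et al., 2018). We call such a minimizer a *Sinkhorn coreset*. They derive the gradient of $S_\lambda$ and study convergence to stationary points, but their consistency theorem concerns the exact Wasserstein coreset. This leaves a question: *is the Sinkhorn coreset as accurate as the coreset it stands in for, and should $\lambda$ be as large as the solver allows?*

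Earlier guarantees fall into three groups. The first passes through the Wasserstein distance (Claici et al., 2018). For $d\ge3$ and light-tailed densities, the optimal distance has order $B^{-1/d}$ (Chevallier, 2018; Quattrocchi, 2024), and this bounds the error on Lipschitz tasks.

The second group uses the centroid condition, which says that each point is the mean of the mass assigned to it. For quantizers, this improves the error on smooth tasks to $B^{-2/d}$ (Pagès, 1998). The same condition prevents any further improvement, because centroids lose variance. This barrier applies to Wasserstein coresets, to $k$-means, and to minimizers of the entropy-penalized objective, including the weighted coresets of Yin, Liu & Wang (2026).

The third group uses kernels. Kokot & Luedtke (2025) construct very small weighted coresets, with error measured in the debiased Sinkhorn divergence at fixed regularization. Chen et al. (2025) show that stationary points of the maximum mean discrepancy integrate each function in the kernel's Hilbert space faster than the discrepancy suggests. Their use of stationarity is the closest in spirit to ours. To our knowledge, no integration rate beyond $B^{-2/d}$ was known for the WCSL objective.

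Our contributions are as follows. All comparisons are up to logarithmic factors.

(i) At a stationary point, the error is at most $S_\lambda-d/(2\lambda)+I/(8\lambda^2)$ once this quantity is small, where $I$ is the Fisher information of $\xi$. For strongly log-concave targets the bound is two-sided.

(ii) We determine the minimum of this quantity over $\Delta_B$, as a function of both $B$ and $\lambda$.

(iii) We deduce the rate $B^{-4/(d+2)}$, which beats the exact Wasserstein coreset in every dimension $d\ge3$. With unequal weights, the same loss reaches the optimal rate $B^{-4/d}$.

Section 2 fixes notation. Section 3 treats stationary points, Section 4 gives the rates, and Section 5 discusses their scope. All proofs are in Appendix A.

## 2 Background

The target is $\xi=\rho\,dx$ with $\rho=e^{-V}$. We write $s=\nabla\log\rho$ and $I=\int|s|^2d\xi$. Assumption A holds throughout. The stronger Assumption B is used only to bound the error of Sinkhorn stationary points from below.

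**Assumption A.** $V\in C^1$, and for some $K_*>0$ we have $|\nabla V(x)|\le K_*(1+|x|)$ and $\int e^{|x|/K_*}d\xi<\infty$.

**Assumption B.** $V\in C^2$, and $K_*^{-1}\mathrm{Id}\preceq\nabla^2V\preceq K_*\mathrm{Id}$ for some $K_*>0$.

Assumption A covers every finite mixture of nondegenerate Gaussians. Constants $c,C>0$ depend only on $\xi$ and may change between occurrences. We write $\|\cdot\|$ for the $L^2$ norm of a random variable, and set
$$t=1/(2\lambda).$$

Let $\nu=\sum_jb_j\delta_{y_j}$ be a finitely supported probability measure with $b_j>0$. Among joint laws $\pi$ of $(X,J)$ with $X\sim\xi$ and $J\sim b$, the Sinkhorn plan minimizes
$$\mathbb E|X-y_J|^2+\lambda^{-1}\mathrm{KL}(\pi\,|\,\xi\otimes b).\tag{1}$$
The minimum value is the *regularized* loss. The plan has the form
$$p_j(x):=\mathbb P(J=j\mid X=x)=\frac{e^{\psi_j-|x-y_j|^2/2t}}{g(x)},\qquad g(x)=\sum_ke^{\psi_k-|x-y_k|^2/2t}.$$
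Under this plan put
$$Y=y_J,\qquad Z=Y-X,\qquad m(X)=\mathbb E[Z\mid X].$$
The Sinkhorn loss is $S_\lambda(\xi,\nu)=\mathbb E|Z|^2$.

We call $\nu$ *stationary* if $\nabla_{y_j}S_\lambda=0$ for all $j$, with the weights held fixed. The loss is smooth in the locations and at least $W_2^2(\xi,\nu)$. Hence minimizers over the locations exist and are stationary.

## 3 Integration Error at Stationary Points

Call a function of $(X,J)$ *additive* if it has the form $a(X)+h(J)$. Let $F^\perp$ be the residual of $F$ after orthogonal projection onto the additive functions in $L^2(\pi)$, and put $R=(\lambda|Z|^2)^\perp$. The gradient formula below is the semi-discrete form of Theorem 4.1 of Yin, Qiu & Wang (2025).

**Lemma 1.** *We have $\nabla_{y_j}S_\lambda=2\mathbb E[(1-R)Z\mathbf 1_{J=j}]$. Consequently, if $\nu$ is stationary and $\phi\in\mathcal F$, then*
$$\int\phi\,d\xi-\int\phi\,d\nu=\mathbb E[(1-R)D(X,Y)],\tag{2}$$
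*where $D(x,y)=\phi(x)-\phi(y)+\nabla\phi(y)\cdot(y-x)$.*

Without $R$, (2) would be the classical centroid identity. The following heuristic explains what $R$ changes. Where the points are dense, $Z$ is nearly $N(0,t\,\mathrm{Id})$ and $1-R\approx1+d/2-|Z|^2/2t$. A Gaussian multiplied by this factor has vanishing second moments, so the leading error should cancel. The cancellation fails where the points are sparse, and we have no prior control on how a stationary configuration is arranged.

A single number turns out to measure the failure. Define the *excess loss*
$$\mathcal E_\lambda(\nu)=S_\lambda(\xi,\nu)-\frac d{2\lambda}+\frac I{8\lambda^2}.$$
It is positive by Lemma 2 below.

**Theorem 3.1.** *There are $\varepsilon_0,C>0$, depending only on $\xi$, with the following property. Let $\lambda>0$, and let $\nu$ be stationary with $\varepsilon:=\mathcal E_\lambda(\nu)\le\varepsilon_0$.*

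*(a) We have $d_{\mathcal F}(\xi,\nu)\le C\varepsilon\log^C(1/\varepsilon)$.*

*(b) Under Assumption B, also $d_{\mathcal F}(\xi,\nu)\ge\varepsilon/4$.*

The theorem holds in every dimension and includes saddle points. Its constants do not depend on the number of points, their weights or their separation.

## 4 Convergence Rates

From now on $d\ge3$. We first record the classical barrier.

**Proposition 4.1.** *Let $\nu$ have at most $B$ atoms. Suppose its locations minimize, for its given weights, either $W_2(\xi,\cdot)$ or the regularized loss (1) with any $\lambda>0$. Then $d_{\mathcal F}(\xi,\nu)\ge cB^{-2/d}$.*

For the Sinkhorn loss, the relevant rate is
$$\Psi(B,\lambda)=\frac1{\lambda^2}+\min\Big\{\frac{\lambda^{d/2-1}}B,\ B^{-2/d}\Big\}.$$

**Theorem 4.2.** *For all sufficiently large $B$ and all $\lambda\ge1$,*
$$\Psi(B,\lambda)\log^{-C}B\le\min_{\nu\in\Delta_B}\mathcal E_\lambda(\nu)\le\Psi(B,\lambda)\log^CB.$$

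The term $\lambda^{d/2-1}/B$ is the price of equal weights. It comes from the tails of $\xi$, where a ball of radius $\sqrt t$ holds less mass than one coreset point. Combining Theorems 3.1 and 4.2 gives our main result.

**Theorem 4.3.** *There are $B_0,\lambda_0,C$, depending only on $\xi$, such that for $B\ge B_0$ and $\lambda\ge\lambda_0$, every minimizer $\nu_{B,\lambda}$ of $S_\lambda(\xi,\cdot)$ over $\Delta_B$ satisfies*
$$d_{\mathcal F}(\xi,\nu_{B,\lambda})\le\Psi(B,\lambda)\log^CB.$$
*Under Assumption B, it also satisfies*
$$d_{\mathcal F}(\xi,\nu_{B,\lambda})\ge\Psi(B,\lambda)\log^{-C}B.$$
*In particular, $\lambda=B^{2/(d+2)}$ gives error at most $B^{-4/(d+2)}\log^CB$. Under Assumption B, no choice of $\lambda\ge\lambda_0$ gives a better exponent.*

Under Assumption B, and up to logarithms, there are thus three regimes.

| Range of $\lambda$ | Error |
|---|---|
| $\lambda_0\le\lambda\le B^{2/(d+2)}$ | $\lambda^{-2}$ |
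| $B^{2/(d+2)}\le\lambda\le B^{2/d}$ | $\lambda^{d/2-1}/B$ |
| $\lambda\ge B^{2/d}$ | $B^{-2/d}$ |

The Sinkhorn coreset beats the Wasserstein coreset by a power of $B$ whenever $\lambda=B^\alpha$ with $1/d<\alpha<2/d$. Global minimality is not essential. The same bounds hold for every stationary $\nu\in\Delta_B$ whose loss is no larger than that of the explicit grid measure in Appendix A.5.

Unequal weights remove the tail term.

**Corollary 4.4.** *For large $B$, there are $\lambda$ and a weight vector of length at most $B$ such that every minimizer of $S_\lambda$ over the locations has error at most $B^{-4/d}\log^CB$. Every measure with at most $B$ atoms has error at least $cB^{-4/d}$.*

## 5 Discussion

On smooth tasks, approximating the Wasserstein distance more closely can make the coreset worse. Under Assumption B, raising $\lambda$ from $B^{2/(d+2)}$ to $B^{2/d}$ loses the entire gain. The gain is also specific to the sharp loss. The gradient of the regularized loss lacks the term $R$, and Proposition 4.1 applies to that loss for every $\lambda$.

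Our results concern the population objective in fixed dimension. They do not cover mini-batch bias, and we have not optimized the constants or the logarithms. The exponent $4/(d+2)$ is sharp for Sinkhorn coresets, but we do not claim that it is optimal among all equal-weight integration rules. Whether Theorem 3.1(b) holds without log-concavity remains open.

## References

- N. S. Bakhvalov. On the approximate calculation of multiple integrals. *Vestnik MGU*, 1959.
- F. Bolley, I. Gentil, A. Guillin. Dimensional improvements of the logarithmic Sobolev, Talagrand and Brascamp–Lieb inequalities. *Ann. Probab.*, 2018.
- Z. Chen, T. Karvonen, H. Kanagawa, F.-X. Briol, C. J. Oates. Stationary MMD points. arXiv:2505.20754, 2025.
- J. Chevallier. Uniform decomposition of probability measures: quantization, clustering and rate of convergence. *J. Appl. Probab.*, 2018.
- S. Claici, A. Genevay, J. Solomon. Wasserstein measure coresets. arXiv:1805.07412, 2018.
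- G. Conforti, L. Tamanini. A formula for the time derivative of the entropic cost and applications. *J. Funct. Anal.*, 2021.
- D. Cordero-Erausquin, M. Fradelizi, B. Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.*, 2004.
- M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. *NeurIPS*, 2013.
- A. Delalande. Nearly tight convergence bounds for semi-discrete entropic optimal transport. *AISTATS*, 2022.
- S. Dereich, M. Scheutzow, R. Schottstedt. Constructive quantization: approximation by empirical measures. *Ann. Inst. H. Poincaré Probab. Statist.*, 2013.
- S. Eckstein, M. Nutz. Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm. *SIAM J. Math. Anal.*, 2022.
- L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 1975.
- A. Kokot, A. Luedtke. Coreset selection for the Sinkhorn divergence and generic smooth divergences. arXiv:2504.20194, 2025.
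- G. Luise, A. Rudi, M. Pontil, C. Ciliberto. Differential properties of Sinkhorn approximation for learning with Wasserstein distance. *NeurIPS*, 2018.
- G. Pagès. A space quantization method for numerical integration. *J. Comput. Appl. Math.*, 1998.
- F. Quattrocchi. Asymptotics for optimal empirical quantization of measures. arXiv:2408.12924, 2024.
- M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.
- H. Yin, C. Liu, X. Wang. EMS coreset: an efficient expectation-maximization algorithm for Sinkhorn coreset. arXiv:2608.16101, 2026.
- H. Yin, Y. Qiu, X. Wang. Wasserstein coreset via Sinkhorn loss. *Trans. Mach. Learn. Res.*, 2025.

## Appendix A: Proofs of theorems

### A.1 Technical Lemmas

Write $\widetilde F=F-\mathbb E[F\mid X]$ and $\varepsilon=\mathcal E_\lambda(\nu)$. Functions such as $m$ and $s$ are evaluated at $X$ unless stated otherwise. Differentiation gives $\nabla\log g=m/t$ and $\nabla\log p_J=\widetilde Z/t$.

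Let $F(x,j)$ be a vector field that is locally Lipschitz in $x$, with $F$ and $\nabla_xF$ of polynomial growth. Integration by parts against $\rho p_j$ gives
$$\mathbb E[F\cdot\widetilde Z]=-t\,\mathbb E[\operatorname{div}_xF+F\cdot s].\tag{3}$$

The next identity is closely related to the conserved energy of the Schrödinger bridge (Conforti & Tamanini, 2021).

**Lemma 2.** *For every finitely supported $\nu$,*
$$\varepsilon=\tfrac12\|m\|^2+\tfrac12\|m-ts\|^2.$$
*In particular, $\|m\|^2\le2\varepsilon$ and $It^2/4\le\varepsilon\le\frac32\|m\|^2+It^2$.*

*Proof.* Taking $F=Z$ in (3) gives $\|\widetilde Z\|^2=dt-t\mathbb E[m\cdot s]$. Now use $S_\lambda=\|m\|^2+\|\widetilde Z\|^2$ and $\varepsilon=S_\lambda-dt+It^2/2$. ∎

**Lemma 3.** *There is a standard Gaussian vector $G$, independent of $J$, with $\|Z-\sqrt t\,G\|^2\le2\varepsilon$.*

*Proof.* For $\gamma=N(y_j,t\,\mathrm{Id})$, the inequalities of Talagrand (1996) and Gross (1975) give
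$$W_2^2(\mu,\gamma)\le2t\,\mathrm{KL}(\mu|\gamma)\le t^2\int\Big|\nabla\log\frac{d\mu}{d\gamma}\Big|^2d\mu.$$
Let $\mu$ be the law of $X$ given $J=j$. Then $d\mu/d\gamma\propto\rho/g$, whose logarithmic gradient is $s-m/t$. Couple optimally for each $j$, average, and apply Lemma 2. ∎

The following is a form of the dimensional Brascamp–Lieb inequality (Bolley et al., 2018, Section 4). We recall its short proof.

**Lemma 4.** *Let $\mu=e^{-\Phi}dx$ be a probability measure, with $\Phi\in C^2$ and $\nabla^2\Phi$ bounded and uniformly positive definite. For Lipschitz $f\in C^1$ and $a\in\mathbb R$,*
$$\operatorname{Var}_\mu(a\Phi+f)\le a^2d+\int\nabla f^{\rm T}(\nabla^2\Phi)^{-1}\nabla f\,d\mu.$$

*Proof.* Let $\mathcal Lu=\operatorname{tr}\nabla^2u-\nabla\Phi\cdot\nabla u$. For $u\in C_c^\infty$, integration by parts gives
$$-\int(a\Phi+f)\mathcal Lu\,d\mu=\int(a\operatorname{tr}\nabla^2u+\nabla f\cdot\nabla u)\,d\mu,$$
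$$\int(\mathcal Lu)^2d\mu=\int\big(|\nabla^2u|_F^2+\nabla u^{\rm T}\nabla^2\Phi\,\nabla u\big)d\mu.$$
Apply Cauchy–Schwarz to the first line. The claim follows because $\mathcal L(C_c^\infty)$ is dense among the mean-zero functions in $L^2(\mu)$ (Cordero-Erausquin et al., 2004). ∎

The last lemma is a dyadic rounding argument of a standard kind (cf. Dereich et al., 2013; Chevallier, 2018).

**Lemma 5.** *Let $d\ge3$. Divide a cube into $n=2^{kd}$ cells of side $h$, and let $\Lambda$ be the set of their centers. Any $\Lambda$-valued $Y_0$ can be coupled with a $\Lambda$-valued $Y$ whose law is in $\Delta_B$, so that*
$$\mathbb P(Y\ne Y_0)\le n/B,\qquad\|Y-Y_0\|^2\le Ch^2n/B.$$

*Proof.* At each center, leave in place the largest possible multiple of $1/B$ and call the rest pending. The total pending mass is at most $n/B$.

Now move up the dyadic tree. A cube of side $2^ih$ receives pending mass less than $2^d/B$ from its children. Send the largest possible multiple of $1/B$ to one center in that cube, and keep the rest pending. Nothing remains at the root, since the total mass is one. The cost is at most
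$$\sum_{i\ge1}n2^{-id}\cdot\frac{2^d}B\cdot d\,4^ih^2\le Ch^2n/B.\qquad∎$$

### A.2 Proof of Lemma 1

The equations $\mathbb Ep_j(X)=b_j$ determine $\psi$ up to a constant. Their Jacobian $\mathbb E[\operatorname{diag}(p)-pp^{\rm T}]$ is positive definite modulo constants, so $\psi$ is smooth in the locations.

Move the locations so that $|Z|^2$ changes at rate $F(X,J)$. The rate of change of $\log p_J(X)$ is $-\lambda F$ plus an additive function. It is also orthogonal to all additive functions, because both marginals are fixed. It therefore equals $-\lambda F^\perp$, and $S_\lambda$ changes at rate
$$\mathbb EF-\lambda\mathbb E[|Z|^2F^\perp]=\mathbb E[(1-R)F].$$
This proves the gradient formula.

At a stationary point we obtain $\mathbb E[(1-R)Z\cdot\nabla\phi(Y)]=0$. Since $R$ is orthogonal to $\phi(X)-\phi(Y)$, (2) follows. ∎

### A.3 Proof of Theorem 3.1(a)

Put $\ell=\log(1/\varepsilon)$, $L=C_0\ell$ and $r=L\sqrt t$, with $C_0$ a large constant. Since $t\le C\sqrt\varepsilon$, we can choose $\varepsilon_0$ so that $\ell\ge1$ and $r\le1\le L$. In this subsection, $\lesssim$ and $\widetilde O$ hide factors $C\ell^C$.

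For $C_0$ large,
$$\mathbb E[(1+|X|)^6\mathbf 1_{|X|>L/2}]\le C\varepsilon,\qquad\mathbb E[|Z|^2\mathbf 1_{|Z|>r/2}]\le C\varepsilon.\tag{4}$$
The first bound follows from Assumption A. The second follows from Lemma 3, because
$$|Z|\mathbf 1_{|Z|>r/2}\le2|Z-\sqrt tG|+2\sqrt t\,(|G|-L/4)_+.$$
The function $q(z)=\min(|z|,|z|^2)$ is 2-Lipschitz, so Lemma 3 also gives
$$\|q(Z)\|+\|q(\sqrt tG)\|\le C\sqrt\varepsilon.\tag{5}$$

Let $J'$ be a conditionally independent copy of $J$ given $X$, with corresponding $Y'$ and $Z'$. Define
$$N=\max(|Z|,|Z'|),\qquad\mathcal G=\{|X|\le L,\ N\le r\},\qquad\omega=\mathbf 1_{|Y-Y'|\le2r}.$$
By (4), $\mathbb E[N^2\mathbf 1_{N>r}]\le C\varepsilon$.

**Step 1: distant points rarely share mass.** We claim that
$$\mathbb E\Big[|Y-Y'|^2\Big(\min(N,1)^2\mathbf 1_{N>r}+|X|^2\mathbf 1_{|X|>L}\Big)\Big]\lesssim t\varepsilon.\tag{6}$$

Let $\kappa(a)=\min((a-r/2)_+,1)^2$ and $F(z)=\kappa(|z|)z$. Then
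$$(F(z)-F(z'))\cdot(z-z')=\frac{\kappa(|z|)+\kappa(|z'|)}2|z-z'|^2+\frac{\kappa(|z|)-\kappa(|z'|)}2(|z|^2-|z'|^2).$$
The last term is nonnegative, since $\kappa$ is nondecreasing. By (3),
$$\mathbb E[\kappa(N)|Y-Y'|^2]\le4\mathbb E[F(Z)\cdot\widetilde Z]=4t\,\mathbb E[(\operatorname{div}F)(Z)-F(Z)\cdot s].$$
The field $F$ vanishes for $|z|\le r/2$, and satisfies $\operatorname{div}F\le(d+2)|z|^2$ and $|F|\le q$. Hence the last expectation is at most
$$CL\,\mathbb E[|Z|^2\mathbf 1_{|Z|>r/2}]+\|Z\mathbf 1_{|Z|>r/2}\|\,\|s\mathbf 1_{|X|>L}\|\lesssim\varepsilon.$$
Since $\kappa(N)\ge\min(N,1)^2/4$ for $N>r$, this handles the first term of (6).

For the second, apply (3) to $w(X)Z$, where $w(x)=(|x|-L/2)_+^2$. With (4) and Cauchy–Schwarz, this gives
$$\mathbb E[w|Y-Y'|^2]=2\mathbb E[w|\widetilde Z|^2]=2t\,\mathbb E[d\cdot w-m\cdot(\nabla w+ws)]\le Ct\varepsilon.$$
As $w(x)\ge|x|^2/4$ for $|x|>L$, (6) follows.

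**Step 2: conditional odd moments are small.** Let $M_k(X)=\mathbb E[Z^{\otimes k}\mathbf 1_{|Z|\le r}\mid X]$. We claim that
$$\|M_1\|^2\le C\varepsilon,\qquad\|M_3\mathbf 1_{|X|\le L}\|^2\lesssim t^2\varepsilon.\tag{7}$$
The first bound follows from Lemma 2 and (4).

Fix a finite set $\mathcal U$ of unit vectors that contains the coordinate vectors and satisfies $|M|\le C\sum_{u\in\mathcal U}|M[u,u,u]|$ for all symmetric 3-tensors $M$. Put
$$\eta(x)=t^{-1/2}\sum_{u\in\mathcal U}\int_{-2}^2|m(x+a\sqrt t\,u)|\,da.$$
Since $L\sqrt t\le1$, we have $\rho(x)\le C\rho(x+a\sqrt tu)$ for $|x|\le L$ and $|a|\le2$. Therefore $\|\eta\mathbf 1_{|X|\le L}\|^2\le C\varepsilon/t$, and it suffices to prove
$$|M_3(x)|\lesssim t^{3/2}(\eta(x)+\varepsilon).\tag{8}$$

If $\eta(x)>1$, this follows from $|M_3|\le r^3$. Suppose that $\eta=\eta(x)\le1$. For $u\in\mathcal U$, let $\zeta=u\cdot Z/\sqrt t$ and
$$\Gamma(a)=\frac{g(x+a\sqrt tu)}{g(x)}=e^{-a^2/2}\,\mathbb E[e^{a\zeta}\mid X=x].$$
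On $[-2,2]$ we have $|\log\Gamma|\le\eta$. The function $\Gamma$ extends to an entire function, and for complex $|a|\le2$,
$$|\Gamma(a)|\le e^{(\operatorname{Im}a)^2/2}\,\Gamma(\operatorname{Re}a)\le e^3.$$
By Cauchy's estimates, the Taylor polynomial of $\Gamma-1$ of degree $n=\lceil3\ell\rceil$ is bounded on $[-1,1]$ by $C(\eta+2^{-n})\le C(\eta+\varepsilon)$. Markov's inequality states that $\sup_{[-1,1]}|P'|\le n^2\sup_{[-1,1]}|P|$ for polynomials of degree at most $n$. Applying it up to three times gives
$$|\mathbb E[\zeta^3\mid X=x]|=|\Gamma'''(0)+3\Gamma'(0)|\lesssim\eta+\varepsilon.$$

It remains to account for the truncation. In each coordinate direction, $\mathbb E[e^{\pm\zeta}\mid X=x]\le e^{3/2}$. Hence $\mathbb E[e^{|Z|/\sqrt{dt}}\mid X=x]\le C$, and
$$\mathbb E[|Z|^3\mathbf 1_{|Z|>r}\mid X=x]\le Ct^{3/2}e^{-L/(2\sqrt d)}\le Ct^{3/2}\varepsilon.$$
This proves (8), and with it (7).

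**Step 3: quadratic approximation of $D$.** Fix $\phi\in\mathcal F$. Adding an affine function to $\phi$ does not change $D$, so assume $\phi(0)=0$ and $\nabla\phi(0)=0$. Let $\chi$ be a fixed smooth cutoff, equal to one for $|y|\le2$ and to zero for $|y|\ge3$. Set
$$Q(x,y)=\phi(x)-x\cdot\nabla\phi(y)+\chi(y/L)\big(y\cdot\nabla\phi(y)-\phi(y)\big).$$
The difference $Q-D$ depends only on $y$, so $Q^\perp=D^\perp$.

We have $|\nabla_yQ|\le|x|+CL$ everywhere, and $\nabla_yQ=\nabla^2\phi(y)(y-x)$ for $|y|\le2L$. Thus $|\nabla_yQ|\le CL\min(|y-x|,1)$ when $|x|\le L$, and $|\nabla_yQ|\le C|x|$ otherwise. Writing $[Q]=Q(X,Y)-Q(X,Y')$, we obtain from (6)
$$\|[Q]\mathbf 1_{\mathcal G^c}\|^2\lesssim t\varepsilon.\tag{9}$$

Let $A=\nabla^2\phi(X)$, and define $e$ by
$$[Q]=\tfrac12\omega\,(Y-Y')\cdot A(Z+Z')+e.\tag{10}$$
On $\mathcal G$ we have $\omega=1$, and the first term equals $\frac12(Z^{\rm T}AZ-Z'^{\rm T}AZ')$. The bound on $\nabla^3\phi$ then gives $|e|\le2r^3$, and $r^6\lesssim t\varepsilon$. On $\mathcal G^c$, the first term is at most $2rN$ in absolute value, and $\mathbb E[r^2N^2\mathbf 1_{\mathcal G^c}]\lesssim t\varepsilon$ by (4). Together with (9), this gives
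$$\|e\|^2\lesssim t\varepsilon.\tag{11}$$

**Step 4: an explicit approximation of the residual.** Put $v=Am-\frac t2(As+\operatorname{div}A)$, so that $\|v\|^2\le C\varepsilon$. Averaging (10) over $J'$ gives $\widetilde Q=K+U$, where
$$K=\tfrac12\mathbb E\big[\omega(Y-Y')\cdot\big(A(\widetilde Z+\widetilde Z'+ts)+t\operatorname{div}A\big)\,\big|\,X,J\big],$$
$$U=\mathbb E[\omega(Y-Y')\cdot v+e\mid X,J].$$
By (11) and the definition of $\omega$, we have $\|U\|^2\lesssim t\varepsilon$.

The term $K$ is a divergence. With $\omega_{jk}=\mathbf 1_{|y_j-y_k|\le2r}$,
$$\rho\,p_j\,K(\cdot,j)=\frac t2\operatorname{div}\Big(\sum_k\rho\,p_jp_k\,\omega_{jk}\,A(y_j-y_k)\Big).\tag{12}$$
The right side integrates to zero in $x$. It also sums to zero in $j$, by antisymmetry. So $K$ is orthogonal to all additive functions.

Let $\Pi$ be the projection onto the additive functions. Use the subscript $0$ for the objects built from $\phi_0(x)=|x|^2/2$. Since $D_0=|Z|^2/2$,
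$$tR=Q_0^\perp=K_0+U_0-\Pi U_0.$$
The function $\Pi U_0$ is orthogonal to $K$. Like $U_0$, it is also orthogonal to functions of $X$. Hence $\mathbb E[(\Pi U_0)Q]=\mathbb E[(\Pi U_0)U]$, and
$$t\,\mathbb E[RD]=\mathbb E[K_0Q]+\mathbb E[U_0Q]+\widetilde O(t\varepsilon).\tag{13}$$

**Step 5: evaluating (13).** Exchanging $J$ and $J'$ gives
$$\mathbb E[U_0Q]=\tfrac12\mathbb E\big[(\omega(Y-Y')\cdot v_0+e_0)\,[Q]\big].$$
The first factor has squared norm $\lesssim t\varepsilon$, and $e_0=0$ on $\mathcal G$. By (9)–(11),
$$\mathbb E[U_0Q]=\tfrac14\mathbb E\big[\mathbf 1_{\mathcal G}\,v_0\cdot(Z-Z')\,(Z^{\rm T}AZ-Z'^{\rm T}AZ')\big]+\widetilde O(t\varepsilon).$$
Expand the product and condition on $X$. The expectation on the right is then bounded in absolute value by
$$C\,\mathbb E\big[\mathbf 1_{|X|\le L}|v_0|(|M_3|+r^2|M_1|)\big],$$
which is $\lesssim t\varepsilon$ by (7).

Next, put $\Xi=\nabla\phi(Y)-\nabla\phi(X)=-\nabla_xQ$. Integration by parts in (12) gives
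$$\mathbb E[K_0Q]=\frac t2\mathbb E[\omega(Y-Y')\cdot\Xi].$$
If $\omega=0$ then $N>r$, and always $|(Y-Y')\cdot\Xi|\le2N^2$. So removing $\omega$ changes the right side by $O(t\varepsilon)$. Since $\mathbb E[Y-Y'\mid X,J]=Z-m$, we conclude that
$$\mathbb E[RD]=\tfrac12\mathbb E[(Z-m)\cdot\Xi]+\widetilde O(\varepsilon).$$

**Step 6: the cancellation.** By (2),
$$\int\phi\,d\xi-\int\phi\,d\nu=\mathbb E[\tau_Y(Z)]+\tfrac12\mathbb E[m\cdot\Xi]+\widetilde O(\varepsilon),$$
where
$$\tau_y(z)=\phi(y-z)-\phi(y)+\tfrac12z\cdot(\nabla\phi(y)+\nabla\phi(y-z))$$
is the error of the trapezoidal rule. Taylor's theorem gives
$$\tau_y(z)=\tfrac1{12}\nabla^3\phi(y)[z,z,z]+O(|z|^4),\qquad|\nabla_z\tau_y(z)|\le q(z).$$
Since $G$ is symmetric and independent of $Y$, we have $|\mathbb E\tau_Y(\sqrt tG)|\le Ct^2\le C\varepsilon$. By Lemma 3 and (5),
$$\mathbb E|\tau_Y(Z)-\tau_Y(\sqrt tG)|\le\|Z-\sqrt tG\|\,\|q(Z)+q(\sqrt tG)\|\le C\varepsilon.$$
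Finally, $|\Xi-AZ|\le2q(Z)$, so
$$|\mathbb E[m\cdot\Xi]|\le\|m\|^2+2\|m\|\,\|q(Z)\|\le C\varepsilon.$$
All bounds are uniform over $\phi\in\mathcal F$. ∎

### A.4 Proof of Theorem 3.1(b)

Applying (2) to $\phi_0$ gives
$$2d_{\mathcal F}(\xi,\nu)\ge\mathbb E|X|^2-\mathbb E|Y|^2=S_\lambda-2t\|R\|^2.\tag{14}$$
We bound $\|R\|^2$ using log-concavity, which Delalande (2022) used to control the dependence of semi-discrete potentials on the regularization. Here we need the exact leading constant $d/2$, together with a negative correction of order $t$.

Let $H=\nabla^2V$, $\Sigma(x)=\operatorname{Cov}(Y\mid X=x)$ and $M=\Sigma+t^2H$. Given $J=j$, the variable $X$ has density $e^{-\Phi_j}$, where $\Phi_j=V-\log p_j+\log b_j$ and $\nabla^2\Phi_j=M/t^2$. The function $\frac12\Phi_J-\frac12\log p_J$ differs from $|Z|^2/2t$ by an additive function. Apply Lemma 4 with $a=\frac12$ and $f=-\frac12\log p_j$, which is Lipschitz because $\widetilde Z$ is bounded. This gives
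$$\|R\|^2\le\frac d4+\frac14\mathbb E\operatorname{tr}(\Sigma M^{-1})=\frac d2-\frac{t^2}4\mathbb E\operatorname{tr}(HM^{-1}).\tag{15}$$

Fix a smooth, compactly supported, symmetric matrix field $T$ with $\mathbb E|T-H^{1/2}|_F^2\le I/8$. It depends only on $\xi$. Expanding $|t^{1/2}M^{-1/2}H^{1/2}-t^{-1/2}M^{1/2}T|_F^2\ge0$ gives
$$t\operatorname{tr}(HM^{-1})\ge2\operatorname{tr}(H^{1/2}T)-t^{-1}\operatorname{tr}(T^2M).$$
By (3) with $F=T^2Z$,
$$t^{-1}\mathbb E\operatorname{tr}(T^2\Sigma)=\mathbb E[\operatorname{tr}T^2-m\cdot(\operatorname{div}T^2+T^2s)].$$
Lemma 2 then yields $t^{-1}\mathbb E\operatorname{tr}(T^2M)\le\mathbb E\operatorname{tr}T^2+C\sqrt\varepsilon$. Since $\mathbb E\operatorname{tr}H=I$, for $\varepsilon_0$ small we obtain
$$t\,\mathbb E\operatorname{tr}(HM^{-1})\ge I-I/8-C\sqrt\varepsilon\ge3I/4.$$
Substituting into (14) and (15), and using $It^2\le4\varepsilon$,
$$2d_{\mathcal F}(\xi,\nu)\ge S_\lambda-dt+\tfrac38It^2=\varepsilon-\tfrac18It^2\ge\varepsilon/2.\qquad∎$$

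### A.5 Proof of Theorem 4.2

In this subsection, $\lesssim$ hides powers of $\log B$.

**Upper bound.** We construct $\nu\in\Delta_B$ with
$$\mathcal E_\lambda(\nu)\le It^2+\min\{t^{1-d/2}/B,\ B^{-2/d}\}\log^CB.\tag{16}$$
Let $L=C_0\log B$, with $C_0\ge1$ large enough that $\mathbb E[|X|^2\mathbf 1_{|X|>L}]\le B^{-2}$. We apply Lemma 5 to the cube $[-2L,2L]^d$.

*Case $t\le B^{-2/d}$.* Choose $2^{-d}B<n\le B$, so that $h\lesssim B^{-1/d}$. Let $Y_0$ be the center nearest to $X$, and round it to $Y$. Then $\|X-Y\|^2\lesssim B^{-2/d}$, and the relative entropy of this coupling in (1) is at most $\log B$. The law $\nu$ of $Y$ therefore satisfies
$$S_\lambda(\xi,\nu)\le\|X-Y\|^2+2t\log B\lesssim B^{-2/d},$$
which gives (16).

*Case $t>B^{-2/d}$.* Choose $\frac12\sqrt{t/L}<h\le\sqrt{t/L}$, so that $n\le(64L^3/t)^{d/2}$. Put
$$k(x,y)=h^d(2\pi t)^{-d/2}e^{-|x-y|^2/2t}.$$
On the infinite grid $\Lambda_\infty$ extending $\Lambda$, Poisson summation gives, uniformly in $x$,
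$$\sum_{y\in\Lambda_\infty}k(x,y)=1+O(B^{-2}),\qquad\sum_{y\in\Lambda_\infty}k(x,y)e^{|x-y|^2/4t}\le C.\tag{17}$$
Let $\Theta(x)=\sum_{y\in\Lambda}k(x,y)$. Then $\Theta\le1+CB^{-2}$ everywhere, and $\Theta\ge1-CB^{-2}$ for $|x|\le L$. For $|x|>L$, keeping one term of the sum gives $-\log\Theta(x)\le CB|x|^2$.

For a coupling of $X\sim\xi$ with a $\Lambda$-valued $Y$, with conditional probabilities $p_y(x)$, define
$$\mathcal K(X,Y)=\mathbb E\log\frac{p_Y(X)}{k(X,Y)}=\frac{\|X-Y\|^2}{2t}-\operatorname{Ent}(Y\mid X)+\text{const},$$
where $\operatorname{Ent}$ is Shannon entropy. Among couplings with given marginals, the Sinkhorn plan minimizes $\mathcal K$. For any vector $\theta$, Jensen's inequality gives
$$\sum_yp_y(x)\log\frac{p_y(x)}{k(x,y)}\ge\theta\cdot m(x)-\frac t2|\theta|^2-\log\Theta(x+t\theta).$$
Take $\theta=m(x)/t$. It follows that, for the Sinkhorn plan between $\xi$ and the law of $Y$,
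$$\|m\|^2\le2t\big(\mathcal K(X,Y)+CB^{-2}\big),\tag{18}$$
where any coupling with these marginals may be used on the right.

Let $Y_0$ have conditional law $k(X,\cdot)/\Theta(X)$. Then
$$\mathcal K(X,Y_0)=-\mathbb E\log\Theta(X)\le C/B.\tag{19}$$
Round $Y_0$ to $Y$ by Lemma 5 and glue the two couplings, as in the shadow construction of Eckstein & Nutz (2022). With $\alpha=\mathbb P(Y\ne Y_0)\le n/B$, Fano's inequality gives
$$\operatorname{Ent}(Y_0\mid X)-\operatorname{Ent}(Y\mid X)\le\operatorname{Ent}(Y_0\mid Y)\le\alpha\log\frac{en}\alpha\le\frac nB\log(eB).$$

For the cost, use
$$|Y-X|^2-|Y_0-X|^2\le2|Y-Y_0|^2+|Y_0-X|^2\mathbf 1_{Y\ne Y_0}.$$
By (17) and the choice of $L$, we have $\mathbb E[|Y_0-X|^2\mathbf 1_{|Y_0-X|>L\sqrt t}]\le Ct/B$. So the expected increase in cost is at most
$$Ch^2n/B+L^2tn/B+Ct/B\lesssim tn/B.$$
Hence $\mathcal K(X,Y)\lesssim n/B$. Now (18) gives $\|m\|^2\lesssim t^{1-d/2}/B$, and Lemma 2 gives (16).

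**Lower bound.** Let $\nu\in\Delta_B$. Lemma 2 gives $\varepsilon\ge It^2/4$, which suffices if $t\ge B^{-2/(d+2)}$. Suppose that $t<B^{-2/(d+2)}$, and put
$$r=4\sqrt d\max(\sqrt t,B^{-1/d}),\qquad a=1/\log B,\qquad\theta=\frac{c_0}{Br^d},$$
with $c_0<\rho(0)$ a small constant. For large $B$, we have $r\le a$ and $1/B<\theta<\rho(0)$.

By the exponential moment, some point with $|x|\le C\log B$ has $\rho(x)\le1/B$. By continuity, some $x_0$ with $|x_0|\le C\log B$ has $\rho(x_0)=\theta$. The bound on $\nabla V$ gives
$$\theta/C\le\rho(x)\le C\theta\qquad\text{for }|x-x_0|\le3a,$$
with $C$ independent of $c_0$. In particular, $\beta:=\mathbb P(|X-x_0|\le a)\ge c\theta a^d$.

Call $j$ *near* if $|y_j-x_0|\le2a$. For such $j$, and $c_0$ small,
$$\mathbb P(|Z|\le r\mid J=j)\le B\,\mathbb P(|X-y_j|\le r)\le Cc_0\le\tfrac14.$$
Also $\mathbb P(\sqrt t|G|>r/2)\le\frac14$, with $G$ from Lemma 3. Hence
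$$\mathbb E\big[|Z-\sqrt tG|^2\mid J=j\big]\ge r^2/8.$$

If $\mathbb P(J\text{ is near})\ge\beta/2$, Lemma 3 gives $\varepsilon\ge r^2\beta/32$. Otherwise $|Z|\ge a$ with probability at least $\beta/2$. For large $B$ we have $\mathbb P(\sqrt t|G|>a/2)\le\beta/4$, because $t<B^{-2/(d+2)}$ and $\beta\ge ca^d/B$. Lemma 3 then gives $\varepsilon\ge a^2\beta/32\ge r^2\beta/32$. In both cases,
$$\varepsilon\ge\frac{c\,r^{2-d}}{B\log^dB}\ge\frac{c\min\{t^{1-d/2}/B,\ B^{-2/d}\}}{\log^dB}.$$
Together with $\varepsilon\ge It^2/4$, this proves the lower bound. ∎

### A.6 Proof of Theorem 4.3

A minimizer of $S_\lambda$ is stationary and also minimizes $\mathcal E_\lambda$. By (16), its excess loss $\varepsilon$ is at most $\varepsilon_0$ when $B$ and $\lambda$ are large.

We have $\Psi(B,\lambda)\ge B^{-4/(d+2)}$ for all $\lambda$, with equality up to a factor of two at $\lambda=B^{2/(d+2)}$. Theorem 4.2 therefore gives $\log(1/\varepsilon)\le C\log B$. Both bounds now follow from Theorems 3.1 and 4.2. ∎

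### A.7 Proof of Proposition 4.1

Take an optimal coupling $(X,J)$ for the loss in question. Moving $y_j$ to $\mathbb E[X\mid J=j]$ leaves the entropy unchanged, and strictly lowers the cost unless $y_j$ is already there. So $Y=\mathbb E[X\mid J]$, and
$$2d_{\mathcal F}(\xi,\nu)\ge\mathbb E|X|^2-\mathbb E|Y|^2=\mathbb E|X-Y|^2\ge\mathbb E\min_j|X-y_j|^2.$$
The balls of radius $(2B)^{-1/d}$ around the atoms cover at most half the volume of the unit ball, on which $\rho$ is bounded below. The right side is therefore at least $cB^{-2/d}$. ∎

### A.8 Proof of Corollary 4.4

In the second case of Appendix A.5, take $t=64L^3B^{-2/d}$, so that $n\le B$. Use the weights of the unrounded variable $Y_0$. By (18), (19) and Lemma 2, its law has excess loss at most $Ct/B+It^2\le Ct^2$. Every minimizer over the locations is then stationary, with $It^2/4\le\varepsilon\le Ct^2$. Theorem 3.1(a) gives the upper bound.

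The lower bound is the classical argument of Bakhvalov (1959). Divide $[0,1]^d$ into between $2B$ and $CB$ equal cubes. At least half of them have no atom in their interior. Place a smooth nonnegative bump of height $cB^{-4/d}$, scaled to the cube, in each of these. The sum belongs to $\mathcal F$, vanishes at every atom, and has $\xi$-integral at least $cB^{-4/d}$. ∎
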